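# Optimal Transport with Symmetry Groups: A Short Proof of the Orbit Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhang, Zhang, Sun and Zeng that regularized optimal transport with a finite symmetry group reduces, without loss of optimality, to a smaller problem that can be read from the cost matrix. Label each source–target pair by its two orbits and its cost. To pass from either problem to the other, give each pair the mean of the entries bearing its label. One count and one use of Jensen's inequality justify both directions, for every convex regularizer. The same rule reconstructs the optimal plan without knowledge of the group, even when costs are tied.

## 1. Introduction

Discrete optimal transport (OT) seeks the cheapest coupling of two probability vectors. Both its linear form (LOT) (Kantorovich, 1942) and its entropy-regularized form (EROT) (Cuturi, 2013) have one variable for each source–target pair. For symmetric data, many of these variables are redundant.

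Takeda et al. (2024) removed this redundancy for cyclic symmetry. Zhang et al. (2026) treated free actions of arbitrary finite groups and recovered the orbits from the cost matrix. Their main result is the equivalence of the full problem with an orbit-reduced one, together with the lifting of solutions (their Sections 3 and 4.3). Their argument has five stages. It averages an optimal plan over the group, passes to a problem with invariance constraints, derives the block structure of invariant matrices, and substitutes that structure into the objective and marginals. Finally, it rebuilds the plan by finding a permutation for each row. The general averaging principle for convex programs (Bödi et al., 2013; Bui et al., 2013) shortens the first two stages but leaves the other three.

This paper compares the full and reduced problems directly. Suitable labels occur in the same proportions in both, so averaging by label carries a matrix from either one to the other. Up to a fixed factor, this operation preserves the mass of every orbit and cannot increase the cost. The reduced constraints prescribe exactly these orbit masses.

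There are two contributions.

**One computation for both directions.** The proof needs no preliminary invariance lemma, intermediate problem, permutation matrices or block decomposition. It uses neither duality nor the existence of a minimizer, and its only outside ingredient is the finite Jensen inequality.

**Reconstruction within the same proof.** The averaging map is itself a reconstruction formula computable from the cost matrix. It also covers tied costs, where matching rows by their costs is ambiguous and can violate the marginals (Appendix A.5).

Averaging over classes of variables is an established idea, which we take from the theory of equitable partitions. That theory covers linear programs (Grohe et al., 2014), convex quadratic programs (Mladenov et al., 2016) and differentiable convex programs (Zhu & Chen, 2026). Property (4) below is a rectangular version of the *counting partitions* of Mladenov et al., and Zhu and Chen use Jensen's inequality to handle a nonsmooth penalty. These reductions have one variable per class, so with tied costs a second comparison would be needed to reach the problem of Zhang et al. We avoid it by averaging directly between the two index sets. Invariant couplings and lifts from quotients on general spaces are studied by Moameni (2013) and Galaz-García et al. (2018).

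## 2. Preliminaries

### 2.1. ROT: Regularized Optimal Transport

Let $S,T$ be finite subsets of a metric space $(M,d)$, carrying probability vectors $p,q$. Put $C_{s,t}=d(s,t)$, and fix a convex function $\phi:\mathbb R_+\to\mathbb R$. For $A\subseteq S$ and $X\in\mathbb R_+^{A\times T}$, write

$$F(X)=\sum_{s\in A}\sum_{t\in T}\bigl(C_{s,t}X_{s,t}+\phi(X_{s,t})\bigr).$$

Regularized optimal transport is the problem

$$\min_{P\in\mathbb R_+^{S\times T}}F(P)\quad\text{s.t.}\quad P\mathbf 1=p,\quad P^\top\mathbf 1=q.\tag{1}$$

Its feasible matrices are called *plans*. Optimal values are understood as infima, so $\phi$ need not be continuous at $0$.

### 2.2. Group Actions and Orbit Totals

Let $G$ be a finite group of isometries of $M$ preserving $S$ and $T$, and put $N=|G|$. Denote its orbits by $S_1,\dots,S_m$ and $T_1,\dots,T_n$. An action is *free* if no element other than the identity fixes a point. In that case every orbit has $N$ points. A plan is *invariant* if $P_{gs,gt}=P_{s,t}$ for all $g,s,t$.

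The *orbit totals* of a matrix on $A\times T$ are the sums of its entries over the sets $(A\cap S_k)\times T$ and over the sets $A\times T_l$.

## 3. SG-ROT: Reduction by Label Averaging

This section states the reduction for ROT with symmetry groups (SG-ROT) and defines the two maps that realize it.

### 3.1. Labelings of SG-ROT

**Assumption 3.1.** The actions of $G$ on $S$ and $T$ are free. Each point of $S_k$ has the same mass $\alpha_k$, and each point of $T_l$ has the same mass $\beta_l$.

Zhang et al. also require $G$ to be the full symmetry group of both sets, which we do not need.

**Definition 3.2.** A *labeling* is a map $\tau$ on $S\times T$ such that $\tau(gs,gt)=\tau(s,t)$ for all $g\in G$, and such that $\tau(s,t)$ determines the orbit of $s$, the orbit of $t$ and the cost $C_{s,t}$.

The main example is the *cost labeling*

$$\tau(s,t)=(k,l,C_{s,t}),\qquad s\in S_k,\ t\in T_l.$$

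When the action is known, one can also use the *orbit labeling* $\tau(s,t)=\{(gs,gt):g\in G\}$.

### 3.2. OR-SG-ROT: The Reduction Theorem

Choose any representatives $r_k\in S_k$ and let $R=\{r_1,\dots,r_m\}$. The orbit-reduced problem (OR-SG-ROT) is

$$\min_{X\in\mathbb R_+^{R\times T}}F(X)\quad\text{s.t.}\quad\sum_{t\in T}X_{r_k,t}=\alpha_k,\quad\sum_{r\in R}\sum_{t\in T_l}X_{r,t}=\beta_l\quad\text{for all }k,l.\tag{2}$$

This is problem (9) of Zhang et al., with $X=(P^{1,1}\ \cdots\ P^{1,N})$. In their reducible ordering, $R$ indexes the first $m$ rows and $T_l$ indexes the columns congruent to $l$ modulo $n$.

The *pattern* of a point is the multiset of entries in its row or column of $C$. The following assumption of Zhang et al. is used only to find the orbits.

**Assumption 3.3.** Within each of $S$ and $T$, points with equal patterns lie in one orbit.

**Remark.** Zhang et al. use elementary symmetric polynomials to argue that this holds for almost every symmetric Euclidean configuration. Appendix A.2 deduces it from the variance identity.

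Fix a labeling. For $P\in\mathbb R_+^{S\times T}$ and $X\in\mathbb R_+^{R\times T}$, define

$$\begin{aligned}
P^{\downarrow}_{r,t}&=\text{the mean of the entries of }P\text{ with label }\tau(r,t),&&(r,t)\in R\times T,\\
X^{\uparrow}_{s,t}&=\text{the mean of the entries of }X\text{ with label }\tau(s,t),&&(s,t)\in S\times T.
\end{aligned}\tag{3}$$

**Theorem 3.4 (Orbit reduction).** *Suppose that Assumption 3.1 holds.*

*(a) For every labeling, if $P$ is a plan and $X$ is feasible for (2), then $P^\downarrow$ is feasible for (2), $X^\uparrow$ is an invariant plan, and*

$$F(P^\downarrow)\le F(P)/N,\qquad F(X^\uparrow)\le NF(X).$$

*Hence the optimal value of (1) is $N$ times that of (2), and both maps send minimizers to minimizers.*

*(b) For the orbit labeling, $X\mapsto X^\uparrow$ is a bijection from the feasible set of (2) onto the invariant plans. Its inverse is restriction to $R\times T$, and $F(X^\uparrow)=NF(X)$.*

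*(c) If Assumption 3.3 also holds, the orbits are the classes of equal patterns. Thus $N$, problem (2) and the maps (3) for the cost labeling can be computed from $C,p,q$ without knowing $G$.*

The proof is in Appendix A.1. The auxiliary results of Zhang et al. on optimal plans follow from the theorem. If $P$ is optimal, then $(P^\downarrow)^\uparrow$ is an invariant optimal plan, which is their Lemma 3.2. Part (b) identifies their symmetry-constrained problem (6) with (2).

## 4. Fast Algorithms for SG-ROT

By Theorem 3.4, it suffices to identify the orbits, solve (2) and apply $\uparrow$. This section uses the cost labeling and both assumptions. Operation counts assume exact arithmetic and comparisons.

### 4.1. Orbit Identification

Sort each row of $C$, order the sorted rows lexicographically, and collect equal ones. Then do the same for the columns. With $W=|S||T|=mnN^2$, this takes $O(W\log W)$ operations, the bound of Zhang et al.

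### 4.2. Solving OR-SG-ROT

The next two reductions are due to Takeda et al. (2024) for cyclic groups and were carried over by Zhang et al. We add the full plans given by (3). Proofs are in Appendices A.3 and A.4.

**OR-SG-LOT.** Let $\phi=0$. Put $K_{k,l}=\min_{t\in T_l}C_{r_k,t}$, and let $\nu_{k,l}$ be the number of points of $T_l$ attaining this minimum.

**Proposition 4.1.** *Let $Z^*$ minimize $\langle K,Z\rangle$ over nonnegative $m\times n$ matrices with row sums $\alpha$ and column sums $\beta$. Then (2) has optimal value $\langle K,Z^*\rangle$. A minimizer is obtained by placing each $Z^*_{k,l}$ on any cheapest pair in $\{r_k\}\times T_l$. Its lift is*

$$P_{s,t}=\begin{cases}Z^*_{k,l}/\nu_{k,l},&C_{s,t}=K_{k,l},\\0,&\text{otherwise},\end{cases}\qquad s\in S_k,\ t\in T_l.$$

**OR-SG-EROT.** Let $\phi(x)=\lambda x(\log x-1)$, with $\lambda>0$ and $\phi(0)=0$. Orbits of zero mass contribute nothing and can be deleted, so assume $\alpha,\beta>0$. Put

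$$L_{k,l}=\sum_{t\in T_l}e^{-C_{r_k,t}/\lambda},\qquad H(u,v)=\langle u,\alpha\rangle+\langle v,\beta\rangle-\lambda\sum_{k,l}e^{u_k/\lambda}L_{k,l}e^{v_l/\lambda}.$$

**Proposition 4.2.** *The function $H$ attains its maximum on $\mathbb R^m\times\mathbb R^n$, and this maximum is the optimal value of (2). For any maximizer $(u,v)$, the matrix*

$$P_{s,t}=e^{(u_k+v_l-C_{s,t})/\lambda},\qquad s\in S_k,\ t\in T_l,$$

*solves (1), and its restriction to $R\times T$ solves (2).*

### 4.3. Solution Reconstruction

For general $\phi$, sort each row of the reduced solution $X$ by label and store the mean for each label. Each entry of $X^\uparrow$ then takes one binary search. The total is $O(W\log|T|)$ operations, again the bound of Zhang et al.

## 5. Discussions

The proof shows what each hypothesis contributes.

(1) Freeness makes all orbits equally large. Without it, count row $r_k$ of $X$ with multiplicity $|S_k|$ in the objective and the orbit totals, and prescribe the totals $|S_k|\alpha_k$ and $|T_l|\beta_l$. Each label then has the same count in both problems. The proof of part (a) applies with $\rho=1$ and shows that their optimal values agree.

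(2) For the cost labeling, feasibility and optimality depend on the group only through property (4). With the weights just described, the orbits can therefore be replaced by any partitions that satisfy (4) and on whose classes $p$ and $q$ are constant. This is the setting of colour refinement (Grohe et al., 2014; Mladenov et al., 2016).

## 6. Conclusion

The full and orbit-reduced problems contain the same labels in the same proportions. Averaging by label therefore proves the reduction and constructs the optimal plan in a single step.

## References

Bödi, R., Herr, K., and Joswig, M. Algorithms for highly symmetric linear and integer programs. *Mathematical Programming*, 137:65–90, 2013.

Bui, H. H., Huynh, T. N., and Riedel, S. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013. arXiv:1309.6822.

Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NIPS*, 2013.

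Galaz-García, F., Kell, M., Mondino, A., and Sosa, G. On quotients of spaces with Ricci curvature bounded below. *Journal of Functional Analysis*, 275, 2018. arXiv:1704.05428.

Grohe, M., Kersting, K., Mladenov, M., and Selman, E. Dimension reduction via colour refinement. *ESA*, 2014. arXiv:1307.5697.

Kantorovich, L. V. On the translocation of masses. *Doklady Akademii Nauk SSSR*, 37, 1942.

Mladenov, M., Kleinhans, L., and Kersting, K. Lifted convex quadratic programming. arXiv:1606.04486, 2016.

Moameni, A. Invariance properties of the Monge–Kantorovich mass transport problem. arXiv:1311.7051, 2013.

Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74:402–405, 1967.

Takeda, S., Akagi, Y., Marumo, N., and Niwa, K. Optimal transport with cyclic symmetry. *AAAI*, 2024. arXiv:2311.13147.

Zhang, J., Zhang, H., Sun, J., and Zeng, W. Optimal transport with symmetry groups. *ICML*, PMLR 306, 2026.

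Zhu, B. and Chen, Z. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.

## A. Proofs and Examples

### A.1. Proof of Theorem 3.4

*Proof.* (a) Each $g\in G$ permutes $S$ and $T$, and $\tau(gs,gt)=\tau(s,t)$. Therefore

$$\text{rows in one orbit carry the same multiset of labels, and so do columns.}\tag{4}$$

Since $R$ contains one of the $N$ rows of each orbit, every label occurs exactly $N$ times as often in $S\times T$ as in $R\times T$. In particular, the means in (3) are defined.

Put $\rho=1/N$ for the map $\downarrow$ and $\rho=N$ for the map $\uparrow$. Either map replaces the entries $x_1,\dots,x_a$ bearing a given label by $\rho a$ copies of their mean $\bar x$. This multiplies their sum by $\rho$. A label determines both orbits, so every orbit total is multiplied by $\rho$. A label also determines the cost $c$, and Jensen's inequality gives

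$$\rho a\bigl(c\bar x+\phi(\bar x)\bigr)\le\rho\sum_{i=1}^a\bigl(cx_i+\phi(x_i)\bigr).$$

Summing over labels proves both inequalities.

The plan $P$ has orbit totals $N\alpha_k$ and $N\beta_l$. So $P^\downarrow$ has totals $\alpha_k$ and $\beta_l$, which are the constraints of (2). Conversely, $X^\uparrow$ has totals $N\alpha_k$ and $N\beta_l$. Its entries depend only on their labels, so it is invariant, and by (4) each total is shared equally among the $N$ rows or columns of the orbit. Thus $X^\uparrow$ is a plan.

Taking infima in the two inequalities gives the relation between the optimal values. The same inequalities then show that minimizers go to minimizers.

(b) An orbit label occurs at most $N$ times in $S\times T$, hence exactly once in $R\times T$. So $X^\uparrow$ is the unique invariant extension of $X$, and on invariant plans $\downarrow$ is restriction. By (a), these are inverse bijections between the stated sets, and

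$$NF(X)=NF\bigl((X^\uparrow)^\downarrow\bigr)\le F(X^\uparrow)\le NF(X).$$

(c) By (4), points in one orbit have equal patterns, and Assumption 3.3 is the converse. The number $N$ is the size of any orbit. Problem (2) and the cost labeling involve the group only through its orbits. $\square$

### A.2. Proof That Assumption 3.3 Is Generic

Fix a finite group $G$ of isometries of $\mathbb R^D$. Parametrize configurations with $m$ free source orbits and $n$ free target orbits by representatives $(x_1,\dots,x_m,y_1,\dots,y_n)$. We claim that the parameters violating Assumption 3.3 form a Lebesgue null set.

*Proof.* The centroid $z=(nN)^{-1}\sum_{g,l}gy_l$ of $T$ does not depend on the $x_k$, and

$$\sum_{t\in T}\|x-t\|^2=|T|\,\|x-z\|^2+\sum_{t\in T}\|t-z\|^2.$$

If $x_k$ and $x_{k'}$ have equal patterns with $k\ne k'$, it follows that $\|x_k-z\|=\|x_{k'}-z\|$. With all other parameters fixed, this confines $x_k$ to a sphere. By Fubini's theorem, the condition defines a null set. Take the union over pairs $k\ne k'$, and argue in the same way for the targets. $\square$

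### A.3. Proof of Proposition 4.1

*Proof.* Given $X\ge0$, put $Z_{k,l}=\sum_{t\in T_l}X_{r_k,t}$. Then $X$ is feasible for (2) exactly when $Z$ has marginals $\alpha,\beta$. In that case

$$F(X)\ge\langle K,Z\rangle\ge\langle K,Z^*\rangle,$$

with equality throughout for the stated $X$. The label $(k,l,K_{k,l})$ occurs $\nu_{k,l}$ times in this $X$ and carries total mass $Z^*_{k,l}$. Labels not of this form carry no mass, so (3) gives the stated lift. $\square$

### A.4. Proof of Proposition 4.2

*Proof.* For $x\ge0$ and $y\in\mathbb R$, we have $\phi(x)\ge xy-\lambda e^{y/\lambda}$, with equality at $x=e^{y/\lambda}$. Apply this to $x=X_{r_k,t}$ and $y=u_k+v_l-C_{r_k,t}$, where $t\in T_l$. Summing gives $F(X)\ge H(u,v)$ for every feasible $X$ and all $u,v$.

The equation $\nabla H(u,v)=0$ says that the matrix $(e^{u_k/\lambda}L_{k,l}e^{v_l/\lambda})$ has marginals $\alpha,\beta$. Equivalently, $X_{r_k,t}=e^{(u_k+v_l-C_{r_k,t})/\lambda}$ is feasible for (2). For this $X$ we have $F(X)=H(u,v)$, so both $X$ and $(u,v)$ are optimal.

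Every maximizer is a critical point. A critical point exists by Sinkhorn's theorem (1967): a matrix with positive entries can be rescaled by positive row and column factors to have any prescribed positive marginals of equal total. Here both totals are $1/N$.

Finally, the entries of $X$ depend only on their labels. Hence $X^\uparrow$ is the stated $P$, which is optimal by Theorem 3.4. $\square$

### A.5. An Example with Tied Costs

Let $M=\{\pm(1,0),\pm(0,1),\pm(2,3)\}$ with the Euclidean distance. An isometry of $M$ extends to an isometry of the plane fixing the centroid $0$. It must preserve both the square of unit vectors and the pair $\pm(2,3)$, so it is $\pm I$.

Take $S=\{\pm(1,0)\}$ and $T=\{\pm(0,1)\}$, with uniform masses and $\phi=0$. Both sets have full symmetry group $G=\{\pm I\}$, and each is a single free orbit. All assumptions of Zhang et al. therefore hold.

Every cost equals $\sqrt2$, and $X=(\tfrac12,0)$ solves (2). Both permutations match the second row of $C$ to the first. They produce the first two matrices below, while the cost labeling produces the third:

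$$\begin{pmatrix}\tfrac12&0\\\tfrac12&0\end{pmatrix},\qquad\begin{pmatrix}\tfrac12&0\\0&\tfrac12\end{pmatrix},\qquad X^\uparrow=\begin{pmatrix}\tfrac14&\tfrac14\\\tfrac14&\tfrac14\end{pmatrix}.$$

The first violates the target marginal. The second is optimal, but comparing the costs in the two rows does not single it out. The third is optimal and requires no choice.
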